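\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Finite-Time Convergence for\\
First-Order Policy Gradient in Undiscounted LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite-time convergence theorem
of Sharma and Sivaranjani for policy gradient (PG) on the undiscounted linear
quadratic regulator (LQR) with decaying exploration. We first obtain the
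exploration cost, the gradient, and gradient dominance from one telescoping
identity. We then show that the cost in excess of the theorem's error floor
contracts in conditional expectation at every step. The proof needs no
Riccati equation, no identification of the minimizer of the exploration
objective, and no nonlinear recursion. It yields the theorem with a better
contraction factor and one step-size condition fewer. Finally, under the same
assumptions, we remove the exploration residual and lower the sample bound
from $O(\epsilon^{-3}\log(1/\epsilon))$ to $O(\epsilon^{-1}\log(1/\epsilon))$.
\end{abstract}

\section{Introduction}
The linear quadratic regulator (LQR) is the standard test case for learning a
feedback controller from data. Its cost is nonconvex in the gain and finite
only for stabilizing gains. Nevertheless, \citet{fazel2018} proved that the
cost is gradient dominated and that exact policy gradient (PG) finds the
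optimum. \citet{bu2019} studied further properties of the cost, including
compactness of its sublevel sets, and \citet{watanabe2025} explained gradient
dominance through a convex reformulation. With sampled gradients,
complexities of order $1/\epsilon$, up to logarithms, are known for several
estimators and versions of the problem
\citep{malik2020,moghaddam2025,li2026}.

Recently, \citet{sharma2026} analyzed PG for the undiscounted problem with
Gaussian input noise of summable variance. Their main theorem says that, under
conditions on the gradient estimator, every iterate is stabilizing and the
expected cost falls geometrically to an explicit error floor. Their proof, the
only one we know, has four stages. It computes the exploration cost. It uses
the Riccati equation to order the value matrices and to show that exploration
preserves the optimal gain. It combines these facts with two lemmas quoted
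from \citet{fazel2018} to get weak gradient dominance. It then applies
Jensen's inequality to reach a recursion
$d_{k+1}\le d_k-a(d_k)_+^2+b$, which it bounds by an auxiliary sequence,
following \citet{montenegro2024}. This last stage requires a monotone map, an
invariant interval, and a comparison induction.

We show that the second stage and the nonlinear recursion can both be omitted,
and that the remaining LQR facts come from a single calculation. This note
contributes the following.
\begin{itemize}
\item \textbf{Gradient dominance without optimal control theory.}
We compare each iterate with the classical optimal gain $K^*$, using only that
$K^*$ is stabilizing. The comparison holds for every initial second moment, so
it covers the objectives with and without exploration at once.
\item \textbf{Convergence by a one-step contraction.}
Let $\gamma$ be the gradient norm, $\nu$ the noise level, and $\zeta$ the step
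size. One step lowers the expected cost by at least
$\frac{\zeta}{2}(\gamma^2-\nu^2)\ge\zeta\nu(\gamma-\nu)$, while the cost in
excess of the error floor is at most a constant times $\gamma-\nu$. These two
bounds give the rate directly.
\end{itemize}

The individual tools are known. The telescoping identity is the
linear-quadratic case of the performance difference lemma \citep{kakade2002},
and completing the square in it to get gradient dominance is the argument of
\citet{fazel2018}, which we give in full. We keep the stability induction and
the standard descent inequality used by \citet{sharma2026}. Bounding a square
by its tangent is a familiar device; for other treatments of the recursions
that arise under weak gradient dominance, see \citet{yuan2022},
\citet{fatkhullin2022}, and \citet{weissmann2024}. Our improved sample bound
is the usual Polyak--\L ojasiewicz argument \citep{polyak1963,karimi2016}.
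What we add is the shorter route to the theorem. No result of these papers is
assumed.

\smallskip\noindent\textbf{Organization.}
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:exploration}
states the identity and applies it to exploration, and
Section~\ref{sec:algorithm} describes the update.
Section~\ref{sec:convergence} contains the main theorem and its consequences.
Appendix~\ref{app:proofs} contains the proofs, of which items (i)--(v)
establish the main theorem.

\smallskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$
for the Frobenius norm. Gradients, Hessians, and neighborhoods in the space of
gains refer to the Frobenius norm. The symbols $\preceq$, $\lambda_{\min}$,
and $\rho$ stand for the semidefinite order, the least eigenvalue, and the
spectral radius. We put $(a)_+=\max\{a,0\}$ and $0^0=1$.

\section{Problem Formulation}\label{sec:problem}
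The setting, assumptions, and constants are those of \citet{sharma2026}. The
state $x_t\in\R^n$ and the input $u_t\in\R^m$ obey
\begin{equation}\label{eq:dynamics}
 x_{t+1}=Ax_t+Bu_t,
\end{equation}
where $(A,B)$ is stabilizable. The stage cost is
$c(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.
\begin{assumption}\label{as:plant}
The initial law $\mathcal D$ has a finite second moment
$\Sigma_0=\E[x_0x_0^\top]\succ0$.
\end{assumption}
For $K\in\R^{m\times n}$ put $F_K=A+BK$, and let
$\mathcal S=\{K:\rho(F_K)<1\}$, an open set. For $K\in\mathcal S$ and
$M\succeq0$, define
\[
 P_K=\sum_{t\ge0}(F_K^t)^\top(Q+K^\top RK)F_K^t,
 \qquad
 S_K(M)=\sum_{t\ge0}F_K^tM(F_K^t)^\top .
\]
If $u_t=Kx_t$ and $\E[x_0x_0^\top]=M$, the expected total cost is $\tr(P_KM)$
and $\sum_t\E[x_tx_t^\top]=S_K(M)$. The map $M\mapsto S_K(M)$ is linear and
order preserving, and $S_K(M)\succeq M$. The two series are the unique
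solutions of the linear equations
\begin{equation}\label{eq:lyap}
 P=Q+K^\top RK+F_K^\top PF_K
\end{equation}
and $X=M+F_KXF_K^\top$. By Cramer's rule, both are smooth in
$K\in\mathcal S$.

The noise-free objective is $J_\mu(K)=\tr(P_K\Sigma_0)$. We write $K^*$ for
its minimizer over $\mathcal S$ and put $J_\mu^*=J_\mu(K^*)$.

\section{Exploration with LQR Policies}\label{sec:exploration}
We first compute the cost of an arbitrary deviation from linear feedback.
Exploration noise and a change of gain are then two special cases.

\subsection{Deviations from Linear Feedback}
For $K\in\mathcal S$, let $E_K=RK+B^\top P_KF_K$ and
$H_K=R+B^\top P_KB\succeq R$.
\begin{lemma}[Deviation Identity]\label{lem:identity}
Let $K\in\mathcal S$, and let $(x_t,u_t)$ be a random trajectory of
\eqref{eq:dynamics} with $\sum_t\E[\|x_t\|^2+\|u_t\|^2]<\infty$. Put
$M=\E[x_0x_0^\top]$ and $v_t=u_t-Kx_t$. Then
\begin{equation}\label{eq:identity}
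 \sum_{t\ge0}\E[c(x_t,u_t)]
 =\tr(P_KM)+\sum_{t\ge0}\E\big[2v_t^\top E_Kx_t+v_t^\top H_Kv_t\big].
\end{equation}
Consequently, $\nabla_K\tr(P_KM)=2E_KS_K(M)$ for every $M\succeq0$.
\end{lemma}

\subsection{LQR Objective with Exploration}
Fix $\sigma>0$ and $\Omega\succ0$. The exploring policy $\pi_K$ applies
\[
 u_t=Kx_t+\sigma_tz_t,\qquad \sigma_t=\frac{\sigma}{t+1},
\]
where $x_0\sim\mathcal D$ and $z_0,z_1,\ldots\sim\mathcal N(0,\Omega)$ are
independent. Let $J_\pi(K)$ be its expected total cost, and set
\[
 J_\pi^*=\inf_{K\in\mathcal S}J_\pi(K),\quad
 s_\sigma=\sum_{t\ge0}\sigma_t^2,\quad
 \Delta(K)=s_\sigma\tr(H_K\Omega),\quad
 W=\Sigma_0+s_\sigma B\Omega B^\top .
\]
Taking $v_t=\sigma_tz_t$ in \eqref{eq:identity} recovers the cost formula of
\citet{sharma2026}.
\begin{lemma}[Cost of Exploration]\label{lem:cost}
Under Assumption~\ref{as:plant}, every $K\in\mathcal S$ satisfies
\begin{equation}\label{eq:cost}
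 J_\pi(K)=J_\mu(K)+\Delta(K)=\tr(P_KW)+s_\sigma\tr(R\Omega).
\end{equation}
In particular, $J_\pi$ is smooth on $\mathcal S$ and
$\nabla J_\pi(K)=2E_KS_K(W)$.
\end{lemma}

\section{Model-Free LQR Policy Gradient}\label{sec:algorithm}
Given $K_0\in\mathcal S$, a step size $\zeta>0$, and a batch size $N$, the
method iterates
\begin{equation}\label{eq:update}
 K_{k+1}=K_k-\zeta\widehat g_k,
\end{equation}
where $\widehat g_k$ estimates $\nabla J_\pi(K_k)$. Let $\E_k$ denote
expectation conditional on everything that precedes the draw of
$\widehat g_k$.
\begin{assumption}[Gradient Estimator]\label{as:estimator}
For some $V>0$, the following hold almost surely whenever
$K_k\in\mathcal S$:
\[
 \|\widehat g_k\|_F\le1,\qquad
 \E_k[\widehat g_k]=\nabla J_\pi(K_k),\qquad
 \E_k\big[\|\widehat g_k-\nabla J_\pi(K_k)\|_F^2\big]\le V/N .
\]
\end{assumption}
The algorithm of \citet{sharma2026} forms $\widehat g_k$ by averaging
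score-function estimates over $N$ finite rollouts of $\pi_{K_k}$. Given
nonzero initial states, that raw average is a nonconstant polynomial in the
Gaussian noise, so it is unbounded. Assumption~\ref{as:estimator} must
therefore be read as a hypothesis on a modified estimator, which neither their
paper nor this note constructs. Like their proof, ours applies to every
estimator that satisfies it.

\section{Convergence, Optimality, and Sample Complexity}
\label{sec:convergence}
We first bound both cost gaps by the gradient of $J_\pi$. We then state the
main theorem, followed by two corollaries that play no part in its proof.

\subsection{Optimality}
Define
\[
 C=\frac{\|S_{K^*}(\Sigma_0)\|}{4\lambda_{\min}(R)\lambda_{\min}(W)^2},
 \qquad
 \kappa=\|\Sigma_0^{-1/2}B\Omega B^\top\Sigma_0^{-1/2}\|,
 \qquad
 \beta=s_\sigma\kappa C .
\]
The definition of $\kappa$ gives
\begin{equation}\label{eq:order}
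 \Sigma_0\preceq W\preceq(1+s_\sigma\kappa)\Sigma_0 .
\end{equation}
\begin{lemma}[Gradient Dominance]\label{lem:gd}
Under Assumption~\ref{as:plant}, every $K\in\mathcal S$ satisfies
\begin{equation}\label{eq:gd}
 J_\mu(K)-J_\mu(K^*)\le C\|\nabla J_\pi(K)\|_F^2,
 \qquad
 J_\pi(K)-J_\pi(K^*)\le(C+\beta)\|\nabla J_\pi(K)\|_F^2 .
\end{equation}
\end{lemma}
The first inequality will keep the iterates stabilizing, and the second will
give the rate.

\subsection{Finite-Time Convergence and Sample Complexity}
The theorem involves two constants $r$ and $L$, whose existence rests on the
following standard fact.
\begin{lemma}[Compactness]\label{lem:compact}
Under Assumption~\ref{as:plant}, the set
$\mathcal L=\{K\in\mathcal S:J_\mu(K)\le J_\mu^*+C\}$ is compact.
\end{lemma}
Fix any $r>0$ for which the closed $r$-neighborhood $\mathcal N_r$ of
$\mathcal L$ is contained in $\mathcal S$. Fix any $L>0$ that bounds the
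operator norm of the Hessian of $J_\pi$ on the compact set $\mathcal N_r$.

\begin{theorem}[Finite-Time Convergence]\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:estimator} hold, and let
$K_0\in\mathcal S$. Put $l_0=(J_\pi(K_0)-J_\pi^*-\beta)_+$ and
$R_{\zeta,N}=C\sqrt{L\zeta V/N}$. If
\begin{equation}\label{eq:step}
 0<\zeta\le\min\{r,1/L\},\qquad \zeta R_{\zeta,N}\le C^2,
\end{equation}
then almost surely every iterate of \eqref{eq:update} is stabilizing, and for
every $T\ge0$,
\begin{equation}\label{eq:rate}
 \E[J_\pi(K_T)]-J_\mu^*
 \le\Delta(K^*)+\beta
 +l_0\left(1-\frac{\zeta R_{\zeta,N}}{C^2}\right)^{T}+R_{\zeta,N}.
\end{equation}
\end{theorem}
The theorem of \citet{sharma2026} also assumes $\zeta l_0\le C^2$, and it has
$2C^2$ in place of $C^2$ in \eqref{eq:rate}. It follows from
Theorem~\ref{thm:main} because $0\le1-x\le1-x/2$ for $x\in[0,1]$.

Their remaining results are now short consequences.
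\begin{corollary}[Optimal Gain Preservation]\label{cor:gain}
Under Assumption~\ref{as:plant}, $K^*$ is the only minimizer of $J_\pi$ on
$\mathcal S$, and every $K\in\mathcal S$ satisfies
\begin{equation}\label{eq:sandwich}
 J_\mu(K)-J_\mu^*\le J_\pi(K)-J_\pi^*
 \le(1+s_\sigma\kappa)\big(J_\mu(K)-J_\mu^*\big).
\end{equation}
In particular, $J_\pi(K)-J_\pi^*\le C\|\nabla J_\pi(K)\|_F^2+\beta$ on
$\mathcal L$.
\end{corollary}

\begin{corollary}[Sample Complexity]\label{cor:samples}
Let Assumptions~\ref{as:plant} and~\ref{as:estimator} hold, and let
$K_0\in\mathcal S$, $\epsilon>0$, and $0<\zeta\le\min\{r,1/L\}$.
\begin{enumerate}[label=(\alph*)]
\item We have $\E[J_\pi(K_T)]-J_\mu^*\le\Delta(K^*)+\beta+\epsilon$ whenever
\[
 \zeta\le\min\Big\{\frac{2C^2}{\epsilon},\frac{N\epsilon^2}{4C^2LV}\Big\},
 \qquad
 T\ge\frac{2C^2}{\zeta\epsilon}\log\max\Big\{1,\frac{2l_0}{\epsilon}\Big\}.
\]
\item Put $\bar C=C+\beta$ and $e_0=J_\pi(K_0)-J_\pi^*$. We have
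$\E[J_\mu(K_T)]-J_\mu^*\le\E[J_\pi(K_T)]-J_\pi^*\le\epsilon$ whenever
\[
 \zeta\le\min\Big\{2\bar C,\frac{N\epsilon}{2\bar CLV}\Big\},
 \qquad
 T\ge\frac{2\bar C}{\zeta}\log\max\Big\{1,\frac{2e_0}{\epsilon}\Big\}.
\]
\end{enumerate}
\end{corollary}
Fix $N$ and the problem data, and take the largest $\zeta$ and smallest $T$
allowed. Part (a) then gives the bound $NT=O(\epsilon^{-3}\log(1/\epsilon))$
of \citet{sharma2026}. Part (b) gives $NT=O(\epsilon^{-1}\log(1/\epsilon))$,
with no residual $\beta$ in the error.

\section{Conclusion}
We proved the finite-time guarantee of \citet{sharma2026} from one telescoping
identity and a one-step contraction. The shorter argument also improves the
constants and shows that the exploration residual can be removed. The
guarantees remain conditional on Assumption~\ref{as:estimator}. This
assumption is restrictive: as the proof shows, it forces $K_0\in\mathcal L$.
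Unbounded or biased estimators call for a different stability argument, such
as the high-probability analysis of \citet{li2026}.

\appendix
\section{Proofs}\label{app:proofs}
\begin{enumerate}[label=(\roman*),wide=0pt,itemsep=8pt]

\item \textbf{Proof of Lemma~\ref{lem:identity}.}
Substitute $u_t=Kx_t+v_t$ and $x_{t+1}=F_Kx_t+Bv_t$, and expand. The terms
quadratic in $x_t$ cancel by \eqref{eq:lyap}, leaving
\[
 c(x_t,u_t)+x_{t+1}^\top P_Kx_{t+1}-x_t^\top P_Kx_t
 =2v_t^\top E_Kx_t+v_t^\top H_Kv_t .
\]
Take expectations and sum over $t$. Since $\E\|x_t\|^2\to0$, this gives
\eqref{eq:identity}.

For $K+D\in\mathcal S$, the choice $v_t=Dx_t$ with $x_0\sim\mathcal N(0,M)$
turns \eqref{eq:identity} into
\begin{equation}\label{eq:difference}
 \tr(P_{K+D}M)-\tr(P_KM)
 =\tr\!\big((2D^\top E_K+D^\top H_KD)\,S_{K+D}(M)\big).
\end{equation}
As $D\to0$, the right side is $\tr(2D^\top E_KS_K(M))+o(\|D\|_F)$, which
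identifies the gradient.\hfill$\square$

\item \textbf{Proof of Lemma~\ref{lem:cost}.}
Under $\pi_K$, independence gives
\[
 \E\|x_t\|^2=\E\|F_K^tx_0\|^2
 +\sum_{i<t}\sigma_i^2\|F_K^{t-1-i}B\Omega^{1/2}\|_F^2 .
\]
This is summable in $t$, so \eqref{eq:identity} applies with
$v_t=\sigma_tz_t$. The cross term has mean zero because $z_t$ is centered and
independent of $x_t$. Hence
$J_\pi(K)=\tr(P_K\Sigma_0)+s_\sigma\tr(H_K\Omega)$, and inserting the
definition of $H_K$ gives \eqref{eq:cost}.\hfill$\square$

\item \textbf{Proof of Lemma~\ref{lem:gd}.}
Let $\lambda=\lambda_{\min}(R)$. For all $x$ and $v$,
\[
 2v^\top E_Kx+v^\top H_Kv
 \ge2v^\top E_Kx+\lambda\|v\|^2
 \ge-\|E_Kx\|^2/\lambda .
\]
Use this bound in \eqref{eq:identity} along the trajectory $u_t=K^*x_t$ with
$x_0\sim\mathcal N(0,M)$. We get
\[
 \tr(P_KM)-\tr(P_{K^*}M)
 \le\frac{\tr\!\big(E_KS_{K^*}(M)E_K^\top\big)}{\lambda}
 \le\frac{\|S_{K^*}(M)\|}{4\lambda\,\lambda_{\min}(W)^2}\,
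    \|\nabla J_\pi(K)\|_F^2 .
\]
The last step uses $E_K=\frac12\nabla J_\pi(K)S_K(W)^{-1}$ and
$S_K(W)\succeq W$. For $M=\Sigma_0$, this is the first inequality in
\eqref{eq:gd}. For $M=W$, the left side is $J_\pi(K)-J_\pi(K^*)$ by
\eqref{eq:cost}, and the coefficient on the right is at most
$(1+s_\sigma\kappa)C=C+\beta$ by \eqref{eq:order}.\hfill$\square$

\item \textbf{Proof of Lemma~\ref{lem:compact}.}
Consider the pairs $(K,P)$ that satisfy \eqref{eq:lyap}, $P\succeq0$, and
$\tr(P\Sigma_0)\le J_\mu^*+C$. They form a closed set, which is bounded
because $\Sigma_0\succ0$, $R\succ0$, and $K^\top RK\preceq P$. For such a
pair, if $F_Ky=\xi y$ with $0\ne y\in\mathbb C^n$, then \eqref{eq:lyap} gives
$(1-|\xi|^2)\,\bar y^\top Py\ge\bar y^\top Qy>0$. Thus $K\in\mathcal S$ and
$P=P_K$. So $\mathcal L$ is the projection of this compact set onto its first
coordinate.\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:main}.}
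If $K_k\in\mathcal S$, then
$\gamma_k:=\|\nabla J_\pi(K_k)\|_F\le\E_k\|\widehat g_k\|_F\le1$, so
$K_k\in\mathcal L$ by \eqref{eq:gd}. The step has length at most $r$, so the
segment $[K_k,K_{k+1}]$ lies in $\mathcal N_r\subset\mathcal S$. By induction,
almost surely all iterates lie in $\mathcal L$, where $J_\pi$ is bounded.

Put $\nu=\sqrt{L\zeta V/N}$, so that $R_{\zeta,N}=C\nu$. Taylor's theorem on
the segment, Assumption~\ref{as:estimator}, and $L\zeta\le1$ give
\begin{equation}\label{eq:descent}
 \E_k[J_\pi(K_{k+1})]-J_\pi(K_k)
 \le-\zeta\gamma_k^2+\frac{L\zeta^2}{2}\Big(\gamma_k^2+\frac VN\Big)
 \le-\frac\zeta2(\gamma_k^2-\nu^2).
\end{equation}
Let $h_k=J_\pi(K_k)-J_\pi(K^*)-\beta-C\nu$. By \eqref{eq:gd} and
$\gamma_k\le1$, we have $h_k\le C(\gamma_k-\nu)$. Also
$\gamma_k^2-\nu^2\ge2\nu(\gamma_k-\nu)$, since the difference is
$(\gamma_k-\nu)^2$. Therefore, whatever the sign of $h_k$,
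\[
 \E_k[h_{k+1}]\le h_k-\zeta\nu(\gamma_k-\nu)
 \le\Big(1-\frac{\zeta\nu}{C}\Big)h_k .
\]
The factor is nonnegative by \eqref{eq:step}, and $h_0\le l_0$ because
$J_\pi^*\le J_\pi(K^*)$. Hence $\E[h_T]\le(1-\zeta\nu/C)^Tl_0$. Since
$J_\pi(K^*)=J_\mu^*+\Delta(K^*)$ by \eqref{eq:cost}, this is
\eqref{eq:rate}.\hfill$\square$

\item \textbf{Proof of Corollary~\ref{cor:gain}.}
Here we use the optimality of $K^*$ for the first time. It gives
$0=\nabla J_\mu(K^*)=2E_{K^*}S_{K^*}(\Sigma_0)$, so $E_{K^*}=0$. With
$D=K-K^*$, identity \eqref{eq:difference} based at $K^*$ reads
\[
 \tr(P_KM)-\tr(P_{K^*}M)=\tr\!\big(D^\top H_{K^*}D\,S_K(M)\big).
\]
The right side is positive when $M=W$ and $D\ne0$, so $K^*$ is the only
minimizer of $J_\pi$. The right side is also linear and monotone in $M$, so
\eqref{eq:order} gives \eqref{eq:sandwich}. On $\mathcal L$, the upper bound
in \eqref{eq:sandwich} is at most $J_\mu(K)-J_\mu^*+\beta$, and \eqref{eq:gd}
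gives the last claim.\hfill$\square$

\item \textbf{Proof of Corollary~\ref{cor:samples}.}
(a) The step size gives $R_{\zeta,N}\le\epsilon/2$.
Assumption~\ref{as:estimator} stays true when $V$ is increased, so we may
suppose that $R_{\zeta,N}=\epsilon/2$. Then \eqref{eq:step} holds, and the
geometric term in \eqref{eq:rate} is at most
$l_0e^{-\zeta\epsilon T/(2C^2)}\le\epsilon/2$.

(b) Stability and \eqref{eq:descent} needed no step-size condition beyond
$\zeta\le\min\{r,1/L\}$. Let $\bar h_k=J_\pi(K_k)-J_\pi^*-\bar C\nu^2$. By
\eqref{eq:gd} and Corollary~\ref{cor:gain},
$\bar h_k\le\bar C(\gamma_k^2-\nu^2)$. So \eqref{eq:descent} gives
$\E_k[\bar h_{k+1}]\le(1-\zeta/(2\bar C))\bar h_k$, with a nonnegative factor.
Iterating,
\[
 \E[J_\pi(K_T)]-J_\pi^*
 \le e_0\,e^{-\zeta T/(2\bar C)}+\frac{\bar CL\zeta V}{N}
 \le\frac\epsilon2+\frac\epsilon2 .
\]
The bound for $J_\mu$ follows from \eqref{eq:sandwich}.\hfill$\square$
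\end{enumerate}

\end{document}
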